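\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title[A short proof for a viscosity approximation method]{A short convergence proof for a viscosity approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H09; 47J20; 47J25}
\keywords{Viscosity approximation; Halpern iteration; variational inequality; nonexpansive mapping; energy estimate}

\begin{abstract}
R.~May proved that the process
\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n),
\]
with $f$ a contraction, $S$ nonexpansive and $A$ inverse strongly monotone, converges strongly to a fixed point of $S$ that solves the variational inequality of $A$ on $Q$. We derive this theorem from a single inequality for one step of the process. The proof is self-contained. It needs no estimate of $x_{n+1}-x_n$, no weak topology and no extraction of subsequences, and it shows that the hypothesis on $\lambda_{n+1}-\lambda_n$ can be deleted. The implicit and perturbed versions of the algorithm each take a few more lines.
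\end{abstract}
\maketitle

\section{Introduction}

We work in a real Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle)$, under the standing hypotheses of \cite{May}:
\par\noindent(A1) The set $Q\subset\mathcal H$ is nonempty, closed and convex.
\par\noindent(A2) The mapping $S:Q\to Q$ is nonexpansive, that is, $1$-Lipschitz.
\par\noindent(A3) For some $\nu>0$, the operator $A:Q\to\mathcal H$ satisfies
\[
\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2\quad\forall x,y\in Q.
\]
(A4) The mapping $f:Q\to Q$ is $\rho$-Lipschitz, with $\rho\in[0,1[$.
\par\noindent(A5) The set $\Omega:=F_{ix}(S)\cap S_{VI(A,Q)}$ has at least one element.
\par\noindent Here $F_{ix}(S)$ is the fixed point set of $S$, and
\[
S_{VI(A,Q)}=\{q\in Q:\langle Aq,x-q\rangle\ge0\ \ \forall x\in Q\}.
\]
The point to be approximated is the solution of
\begin{equation}
q^*\in\Omega,\qquad\langle f(q^*)-q^*,x-q^*\rangle\le0\quad\forall x\in\Omega.\tag{VP}
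\end{equation}

Takahashi and Toyoda \cite{TT} gave an algorithm converging weakly to a point of $\Omega$. Iiduka and Takahashi \cite{IT} then obtained strong convergence, for constant $f$, of the process
\begin{equation}\label{Ex}
\left\{\begin{array}{l}
x_1\in Q,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n),\quad n\ge1,
\end{array}\right.
\end{equation}
where $P_Q$ is the metric projection onto $Q$. Chen, Zhang and Fan \cite{CZF} allowed any contraction $f$, as in Moudafi's viscosity method \cite{Mou}. Both papers require the increments of $\{\alpha_n\}$ and $\{\lambda_n\}$ to be absolutely summable. This case can also be obtained by combining the general theorems of \cite{AKTT} and \cite{Su1}. May \cite[Theorem 4.1]{May} showed that either sequence of increments may be $o(\alpha_n)$ instead. He also treated perturbations of \eqref{Ex} and the implicit algorithm
\begin{equation}\label{Im}
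x_t=tf(x_t)+(1-t)SP_Q(x_t-\lambda(t)Ax_t).
\end{equation}

The convergence proofs for \eqref{Ex} known to us follow the plan used by Wittmann \cite{Wit} for Halpern's iteration \cite{Hal}. A first recursion gives $x_{n+1}-x_n\to0$. One deduces that the fixed point residuals tend to $0$, and then, usually by weak compactness and demiclosedness, that
\begin{equation}\label{old}
\limsup_{n\to\infty}\,\langle f(q^*)-q^*,x_n-q^*\rangle\le0.
\end{equation}
A second recursion, for $\|x_n-q^*\|^2$, ends the proof.

In this paper we do without the first three of these four steps. We fix one point $y_s$ of Browder's approximating curve and consider the energy
\[
E_n=\|x_n-q^*\|^2+\frac{\alpha_n}{s}\|x_n-y_s\|^2.
\]
In one step of \eqref{Ex}, the two squares produce the inner product in \eqref{old} with opposite signs, up to an error of order $\|y_s-q^*\|$. It therefore cancels and never has to be estimated. Since we do not compare two consecutive steps, we need no hypothesis on $\lambda_{n+1}-\lambda_n$. To our knowledge this improvement is new for a general nonexpansive $S$. Such hypotheses are known to be avoidable for strongly nonexpansive sequences of mappings \cite{AK}, but that setting excludes, for instance, $S=-I$ with $A=0$.

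The closest earlier arguments are those of Shioji and Takahashi \cite{ST} and Xu \cite{Xu} for Halpern's iteration; see also \cite{Kor}. They too compare $x_n$ with Browder's curve, through estimates like \eqref{II} below. They use the comparison, together with $x_{n+1}-x_n\to0$, to reach \eqref{old}. Our contribution is to put it into the energy with the weight $\alpha_n/s$.

Section 2 proves three classical lemmas. Section 3 contains the one-step inequality and its application to \eqref{Im}. Section 4 deduces from the same inequality the main result, Theorem \ref{main}, and then its perturbed form. The example in Section 5 shows that the hypothesis on $\alpha_{n+1}-\alpha_n$ cannot be deleted as well.

\section{Preliminaries}

We take for granted only Banach's fixed point theorem and the basic properties of the projection onto a nonempty closed convex set $K$ (see \cite{BC}). Namely, for $z\in K$,
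\begin{equation}\label{P1}
z=P_Kx\iff\langle x-z,v-z\rangle\le0\quad\forall v\in K,
\end{equation}
and consequently
\begin{equation}\label{P2}
\|P_Kx-P_Ky\|^2\le\langle P_Kx-P_Ky,x-y\rangle,
\end{equation}
so that $P_K$ is nonexpansive. None of the lemmas of this section is new; we prove them so that the whole argument can be read here.

Fix $0<a\le b<2\nu$ and put
\[
\sigma=1-\rho,\qquad c=1-\frac b{2\nu},\qquad\Theta_\lambda=P_Q\circ(I-\lambda A),\qquad T=S\circ\Theta_a.
\]

\begin{lemma}\label{L1}
Let $\lambda\in[a,b]$, $x\in Q$ and $q\in\Omega$.
\begin{enumerate}
\item $\Theta_\lambda$ is nonexpansive, $F_{ix}(\Theta_\lambda)=S_{VI(A,Q)}$, and
\[
\|\Theta_\lambda x-q\|^2\le\|x-q\|^2-c\|x-\Theta_\lambda x\|^2.
\]
\item $\|S\Theta_\lambda x-Tx\|\le\|x-\Theta_\lambda x\|$.
\item $F_{ix}(T)=\Omega$, and this set is closed and convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The description of the fixed points is \eqref{P1}. For $y\in Q$, set $p=\Theta_\lambda x-\Theta_\lambda y$, $r=x-y-p$ and $h=Ax-Ay$. By \eqref{P2} and (A3),
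\[
\langle p,r\rangle\ge\lambda\langle p,h\rangle\ge\lambda\big(\nu\|h\|^2-\|r\|\|h\|\big)\ge-\frac{\lambda}{4\nu}\|r\|^2.
\]
Hence $\|x-y\|^2=\|p+r\|^2\ge\|p\|^2+c\|r\|^2$. This gives nonexpansiveness and, for $y=q$, the stated inequality.

(2) Let $z=\Theta_\lambda x$. Multiplying the inequality in \eqref{P1} by $a/\lambda$ shows that $z=P_Q\big(z+\frac a\lambda(x-z)-aAx\big)$. Thus $\|z-\Theta_ax\|\le(1-\frac a\lambda)\|x-z\|$, and it remains to apply $S$.

(3) Clearly $\Omega\subset F_{ix}(T)$. If $Tx=x$, then $\|x-q\|\le\|\Theta_ax-q\|$, so (1) forces $\Theta_ax=x$, and then $Sx=x$. Finally, $F_{ix}(T)$ is the set of $x\in Q$ such that $\|x-Ty\|^2\le\|x-y\|^2$ for all $y\in Q$ (take $y=x$), and each of these inequalities is affine in $x$.
\end{proof}

By \eqref{P1}, problem (VP) asks for a fixed point of the contraction $P_\Omega\circ f$, so it has exactly one solution $q^*$. From now on we write $u=f(q^*)$; thus $q^*=P_\Omega u$. The next lemma is due to Browder \cite{Bro}, and its elementary proof to Halpern \cite{Hal}.

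\begin{lemma}\label{L2}
For each $s>0$, exactly one $y_s\in Q$ satisfies
\begin{equation}\label{ys}
y_s-Ty_s=s(u-y_s),
\end{equation}
and $y_s\to q^*$ as $s\to0^+$.
\end{lemma}

\begin{proof}
Equation \eqref{ys} says that $y_s$ is the fixed point of the contraction $y\mapsto(su+Ty)/(1+s)$ of $Q$. It also holds for $s=0$ if we set $y_0=q^*$. Put $v_s=u-y_s$ and let $0\le r<s$. Since $T$ is nonexpansive, $I-T$ is monotone, whence
\[
0\le\langle sv_s-rv_r,v_r-v_s\rangle=(s-r)\langle v_s,v_r-v_s\rangle-r\|v_r-v_s\|^2.
\]
So $\langle v_s,v_r-v_s\rangle\ge0$, that is,
\[
\|y_r-y_s\|^2\le\|v_r\|^2-\|v_s\|^2.
\]
As $s$ decreases to $0$, the number $\|v_s\|$ therefore increases to a limit not exceeding $\|v_0\|$, and $\{y_s\}$ is Cauchy. Its limit $p$ lies in $F_{ix}(T)=\Omega$ by \eqref{ys}, and $\|u-p\|\le\|u-q^*\|$. Hence $p=P_\Omega u=q^*$.
\end{proof}

The last lemma is a form of the recursion lemma used in \cite{Xu}.

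\begin{lemma}\label{L3}
Suppose that real sequences satisfy, for all large $n$,
\[
E_{n+1}\le(1-\gamma_n)E_n+\gamma_nr_n+\delta_n,
\]
where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\delta_n\ge0$ and $\sum\delta_n<\infty$. Then $\limsup E_n\le\limsup r_n$.
\end{lemma}

\begin{proof}
Let $\ell>\limsup r_n$ and $w_n=\max\{E_n-\ell,0\}$. If $m$ is large, then $w_{n+1}\le(1-\gamma_n)w_n+\delta_n$ for $n\ge m$, and so
\[
w_{n+1}\le w_m\prod_{k=m}^n(1-\gamma_k)+\sum_{k\ge m}\delta_k.
\]
Letting $n\to\infty$ and then $m\to\infty$ gives $w_n\to0$.
\end{proof}

\section{Convergence of the implicit algorithm (\protect\ref{Im})}

We begin with \cite[Theorem 3.1]{May}.

\begin{theorem}\label{imp}
Let $\lambda:\,]0,1[\,\to[a,b]$ be any function. For each $t\in\,]0,1[$, equation \eqref{Im} has exactly one solution $x_t\in Q$, and $\|x_t-q^*\|\to0$ as $t\to0^+$.
\end{theorem}

The hypotheses and both algorithms are invariant under a change of origin. In the proofs of Theorems \ref{imp} and \ref{main}, and in the lemma below, \emph{we place the origin at $q^*$}. Then $u=f(0)$, and $S$ and $\Theta_\lambda$ fix $0$. Take any $R\ge\|u\|/\sigma$ and let
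\[
B=\{x\in Q:\|x\|\le R\}.
\]
This closed convex set is mapped into itself by $S$, by $\Theta_\lambda$ for $\lambda\in[a,b]$, and by $f$, since $\|f(x)\|\le\rho R+\|u\|\le R$. It is then invariant under the contraction that defines $y_s$, so $y_s\in B$.

All the convergence results of the paper come from the following inequality.

\begin{lemma}\label{key}
Let $s>0$, $t\in\,]0,\frac12]$, $\lambda\in[a,b]$ and $x\in B$. Then the point $x^+=tf(x)+(1-t)S\Theta_\lambda x$ lies in $B$, and
\begin{equation}\label{K}
\begin{split}
\|x^+\|^2+\frac ts\|x^+-y_s\|^2\le{}&(1-\sigma t)\|x\|^2+\frac ts\|x-y_s\|^2\\
&+4R\|y_s\|\,t+M_st^2,
\end{split}
\end{equation}
where $M_s=8R^2\big(\frac1s+\frac1{cs^2}\big)$.
\end{lemma}

\begin{proof}
By convexity, $x^+\in B$. Write $y=y_s$, $z=\Theta_\lambda x$ and $d=\|x-z\|$. We expand two squares.

First, $x^+-tu=t(f(x)-f(0))+(1-t)Sz$. The convexity of $\|\cdot\|^2$ and Lemma \ref{L1}(1) give
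\begin{equation}\label{I}
\begin{split}
\|x^+\|^2-2t\langle u,x^+\rangle&\le\|x^+-tu\|^2\le t\rho\|x\|^2+(1-t)\|z\|^2\\
&\le(1-\sigma t)\|x\|^2-\frac c2d^2.
\end{split}
\end{equation}

Second, by Lemma \ref{L1}(2),
\begin{align*}
\|x^+-Ty\|&\le\|x^+-Sz\|+\|Sz-Tx\|+\|Tx-Ty\|\\
&\le2Rt+d+\|x-y\|.
\end{align*}
Moreover $\|x^+-Ty\|+\|x-y\|\le4R$, and $x^+-Ty=(x^+-y)+s(u-y)$ by \eqref{ys}. Therefore
\begin{equation}\label{II}
\begin{split}
\|x^+-y\|^2+2s\langle u-y,x^+-y\rangle&\le\|x^+-Ty\|^2\\
&\le\|x-y\|^2+4R(2Rt+d).
\end{split}
\end{equation}

Now add $t/s$ times \eqref{II} to \eqref{I}. The inner products leave on the right-hand side only
\[
2t\langle u,x^+\rangle-2t\langle u-y,x^+-y\rangle=2t\big(\langle u+x^+,y\rangle-\|y\|^2\big)\le4R\|y\|\,t,
\]
and the terms containing $d$ add up to
\[
\frac{4Rt}{s}\,d-\frac c2d^2\le\frac{8R^2t^2}{cs^2}.
\]
This proves \eqref{K}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{imp}]
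The mapping $tf+(1-t)S\Theta_{\lambda(t)}$ is a $(1-\sigma t)$-contraction of $Q$ that preserves $B$. So $x_t$ exists, is unique and lies in $B$. For $t\le\frac12$, inequality \eqref{K} with $x=x^+=x_t$ reads
\[
\sigma\|x_t\|^2\le4R\|y_s\|+M_st.
\]
Let $t\to0^+$, then $s\to0^+$, and use Lemma \ref{L2}.
\end{proof}

\section{Convergence of the explicit algorithm (\protect\ref{Ex})}

The main result is \cite[Theorem 4.1]{May} without its fourth hypothesis, which requires $(\lambda_{n+1}-\lambda_n)/\alpha_n\to0$ or $\sum|\lambda_{n+1}-\lambda_n|<\infty$. The proof does not use Theorem \ref{imp}.

\begin{theorem}\label{main}
Assume that $\alpha_n\in\,]0,1]$ and $\lambda_n\in[0,2\nu]$ satisfy:
\begin{enumerate}
\item[(i)] $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
\item[(ii)] $0<\liminf\lambda_n\le\limsup\lambda_n<2\nu$;
\item[(iii)] $(\alpha_{n+1}-\alpha_n)/\alpha_n\to0$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$.
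\end{enumerate}
Then, whatever $x_1\in Q$, the iterates \eqref{Ex} satisfy $\|x_n-q^*\|\to0$.
\end{theorem}

\begin{proof}
After discarding finitely many terms, we have $\alpha_n\le\frac12$ and $\lambda_n\in[a,b]$ for all $n$, with $0<a\le b<2\nu$. Place the origin at $q^*$ and take $R=\max\{\|x_1\|,\|u\|/\sigma\}$, so that every $x_n$ lies in $B$. Fix $s>0$ and set
\[
E_n=\|x_n\|^2+\frac{\alpha_n}s\|x_n-y_s\|^2.
\]
Apply \eqref{K} with $(x,t,\lambda)=(x_n,\alpha_n,\lambda_n)$. Since $\|x_k-y_s\|^2\le4R^2$ for all $k$, we get
\[
E_{n+1}\le(1-\sigma\alpha_n)E_n+4R\|y_s\|\alpha_n+\Big(M_s+\frac{4R^2}s\Big)\alpha_n^2+\frac{4R^2}s|\alpha_{n+1}-\alpha_n|.
\]
The term in $\alpha_n^2$ is $o(\alpha_n)$ by (i), and the last term is $o(\alpha_n)$ or summable by (iii). Lemma \ref{L3}, with $\gamma_n=\sigma\alpha_n$, yields
\[
\limsup_{n\to\infty}\|x_n\|^2\le\limsup_{n\to\infty}E_n\le\frac{4R}\sigma\|y_s\|.
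\]
By Lemma \ref{L2}, the right-hand side tends to $0$ as $s\to0^+$.
\end{proof}

The same hypothesis disappears from the stability result \cite[Theorem 4.2]{May}. The comparison argument below is the one used there.

\begin{theorem}
Assume {\rm(i)--(iii)}, and let $e_n\in\mathcal H$ satisfy $\|e_n\|/\alpha_n\to0$ or $\sum\|e_n\|<\infty$. If $\tilde x_1\in Q$ and
\[
\tilde x_{n+1}=P_Q\big(\alpha_nf(\tilde x_n)+(1-\alpha_n)SP_Q(\tilde x_n-\lambda_nA\tilde x_n)+e_n\big),\quad n\ge1,
\]
then $\|\tilde x_n-q^*\|\to0$.
\end{theorem}

\begin{proof}
Let $\{x_n\}$ be given by \eqref{Ex}. Since $x_{n+1}=P_Qx_{n+1}$, we have for large $n$
\[
\|\tilde x_{n+1}-x_{n+1}\|\le(1-\sigma\alpha_n)\|\tilde x_n-x_n\|+\|e_n\|.
\]
Thus $\tilde x_n-x_n\to0$ by Lemma \ref{L3}, while $x_n\to q^*$ by Theorem \ref{main}.
\end{proof}

\section{An example}

It is known that (i) alone does not ensure the convergence of Halpern's iteration; see \cite{Su2}. So (iii) cannot simply be removed from Theorem \ref{main}. For an explicit instance, take $\mathcal H=Q=\mathbb R$, $A=0$, $S=-I$ and $f\equiv1$, so that $\Omega=\{0\}$. Let $\alpha_n=1/n$ for odd $n$ and $\alpha_n=1/n^2$ for even $n$. Then (i) holds, and $v_n=(-1)^nx_n$ satisfies $v_{n+1}=(1-\alpha_n)v_n+(-1)^{n+1}\alpha_n$. Hence
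\[
|v_{n+1}-1|\le(1-\alpha_n)|v_n-1|+\frac2{n^2}.
\]
Lemma \ref{L3} gives $(-1)^nx_n\to1$, so $\{x_n\}$ diverges.

\end{document}
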